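# Beyond Surrogate Losses in Online Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online multiclass linear classification on adversarial sequences, with feedback given by a directed graph. Efficient algorithms for this problem compete with a convex surrogate loss, which may be large even when the best classifier rarely errs. We introduce Stretchtron, which competes with the number of errors and runs in time subexponential in the dimension $d$. Let $L_T$ be the number of margin errors of the best $K$-class classifier of norm at most $B$, and let $\Delta=\exp\big(d^{0.99}\,\mathrm{poly}(K,1/\varepsilon,\ln(dB))\big)$. For every feedback graph, Stretchtron makes at most $(1+\varepsilon)L_T+\Delta+\sqrt{\Delta T}$ mistakes in expectation over $T$ rounds, in expected time $\Delta\ln T$ per round. With bandit or full information feedback the bound is $(1+\varepsilon)L_T+\Delta$. To our knowledge, no algorithm with running time $2^{o(d)}$ was known to come within any constant factor of $L_T$, even for two classes, full information, and $B$ polynomial in $d$.

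## 1 Introduction

An online classifier receives feature vectors $x_t\in\mathbb R^d$ one at a time and must guess their labels $y_t\in[K]$. What it learns from its guess $y_t'$ depends on the application. It may see the label, only whether the guess was right, or nothing at all. Van der Hoeven, Fusco, and Cesa-Bianchi (2021) modelled these possibilities by a feedback graph. Their Gappletron algorithm handles every graph, with a guarantee of the form

$$\mathbb E[\mathcal M_T]\le\sum_{t=1}^T\ell^{\rm sur}_t(U)+\mathcal R_T,\qquad \mathcal M_T=\sum_{t=1}^T\mathbb 1[y_t'\ne y_t],\tag{1}$$

where $U$ is any linear classifier of norm at most $B$ and $\ell_t^{\rm sur}$ is a convex surrogate loss.

Most work on bounds like (1) aims to reduce $\mathcal R_T$. The larger loss is often in the first term. One badly misclassified point adds order $B$ to a convex surrogate, so the bound can be vacuous when $U$ errs on only an $O(1/B)$ fraction of the rounds. This affects every convex surrogate (Ben-David et al., 2012).

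The surrogate is there for computational reasons. Exponential weights over a net of classifiers competes with the number of errors, but takes time $\exp(O(Kd\ln B))$. Kernel methods take time exponential in $B$ (Shalev-Shwartz et al., 2011; Birnbaum and Shalev-Shwartz, 2012). Under an assumption on random XOR formulas, polynomial time cannot achieve any constant factor (Daniely, 2016).

We show that exponential time is not needed. Our algorithm replaces the surrogate in (1) by $1+\varepsilon$ times the number $L_T(U)$ of margin errors. It works for every feedback graph and every sequence. Its running time is $\exp(d^{1-\Omega(1)})$ even when $K$, $1/\varepsilon$, and $\ln B$ grow as small powers of $d$. Table 1 summarizes the results.

| Algorithm | Feedback | Benchmark | Additive term | Time per round |
|---|---|---|---|---|
| Gappletron | any graph | convex surrogate | $\mathrm{poly}(B,K)\sqrt T$ | polynomial |
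| Exponential weights | full | $(1+\varepsilon)L_T$ | $O(Kd\ln(B)/\varepsilon)$ | $e^{O(Kd\ln B)}$ |
| Stretchtron | any graph | $(1+\varepsilon)L_T$ | $\Delta+\sqrt{\Delta T}$ | $\Delta\ln T$ |
| Stretchtron | bandit or full | $(1+\varepsilon)L_T$ | $\Delta$ | $\Delta\ln T$ |

*Table 1: Mistake bounds and running times. The last two rows are new.*

The difficult points are those very close to a decision boundary of $U$, since the others can be handled by polynomials of degree not much larger than $\sqrt d$. We prove a dichotomy for a batch that contains many such points. Either the boundary can be approximately recovered from the unlabelled batch, as a member of a subexponential list, or many points have an unusually small projection on one of a few large subspaces.

These subspaces are found only in hindsight, and the adversary can change them in the next batch. We therefore never use them to predict. We show that a random hash, chosen independently of the data, detects every small family of such subspaces. Online gradient ascent then stretches the space separately for each hash value. A volume argument limits the total amount of stretching, so the second case is rare.

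**Additional related work.** Bandit classification with linear predictors goes back to Kakade et al. (2008). See van der Hoeven (2020) for surrogate bounds and Daniely and Helbertal (2013) for inefficient algorithms. For separable data, Beygelzimer et al. (2019) obtain the mistake bound $\min\{2^{\tilde O(K\ln^2B)},2^{\tilde O(\sqrt B\ln K)}\}$.

The closest results on running time assume independent examples. Alman et al. (2026), Lu (2026), and Patel and Vempala (2026) learn noiseless intersections of halfspaces in time $2^{\tilde O(\sqrt d)}$. With arbitrary labels, Kalai et al. (2008) and Diakonikolas et al. (2025) treat disjunctions. Esfandiari and Hajiaghayi (2026) treat compositions of halfspaces on the cube, for instance intersections of two in time $2^{O(d/\ln\ln d)}$. Such results do not transfer to adversarial sequences in general (Blum, 1994).

We borrow several ideas:

- Gaussian guesses combined with changes of coordinates appear in Alman et al. (2026), and volume arguments in Patel and Vempala (2026).
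- Stretching is in the spirit of Forster (2002) and Dunagan and Vempala (2008).
- The hash adapts the vector-in-subspace protocol of Raz (1999).
- The random tilts in Appendix B come from stochastic localization (Eldan, 2013).
- Moment tensors were used to find non-Gaussian directions by Vempala and Xiao (2011).
- Section 2 uses conservative updates (Littlestone, 1988) and random probing (Helmbold et al., 2000).

**Notation.** Vector norms are Euclidean, $P_V$ is the orthogonal projection on $V$, and $\mathbb S_n=\{z\in\mathbb R^n:\|z\|^2=n\}$. We write $\mathbf e_a$ for a basis vector and $\mathbf 1$ for the all-ones vector. The letter $C$ denotes a positive absolute constant that may change between occurrences.

A feedback graph is a directed graph on $[K]$, $K\ge2$, in which every node has an in-neighbour. Predicting $y'$ reveals $\mathbb 1[a=y_t]$ for each out-neighbour $a$ of $y'$. The sequence $(x_t,y_t)$ is arbitrary and fixed in advance, and the learner sees $x_t$ only in round $t$. Running times count real arithmetic, elementary functions, eigendecompositions, and Gaussian or uniform draws at unit cost.

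**Margin errors.** We assume $\|x_t\|\le1$. A comparator is a matrix $U$ with rows $U^1,\dots,U^K$ and $\|U\|_F\le B$, where $B\ge2$. Let

$$\ell(U,x,y)=\mathbb 1\Big[\langle U^y,x\rangle-\max_{a\ne y}\langle U^a,x\rangle<1\Big],\qquad L_T(U)=\sum_{t=1}^T\ell(U,x_t,y_t).$$

Each point costs at most one, however badly it is misclassified.

## 2 Stretchtron

Stretchtron is built around a *forecaster*, which supports two operations.

- A *query* $x$ returns a random probability vector on $[K]$ and leaves the state unchanged. We write $\bar F(x)$ for its mean given the state.
- An *update* $(x,c)$, with costs $c\in[0,1]^K$, changes the state using fresh randomness.

Consider an adversary who sees the state and successively chooses $T_0$ triples $(x_i,y_i,c_i)$ with $\|x_i\|\le 1$ and $c_i(y_i)=0$. The forecaster is updated with $(x_i,c_i)$ and never sees $y_i$. We call it *$(\beta,T_0)$-accurate* if, for every such adversary and every fixed comparator $U$,

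$$\mathbb E\sum_{i=1}^{T_0}\langle c_i,\bar F_i(x_i)\rangle\le\mathbb E\sum_{i=1}^{T_0}\ell(U,x_i,y_i)+\beta T_0 ,\tag{2}$$

where $\bar F_i$ refers to the state before update $i$.

> **Algorithm 1: Stretchtron**
>
> **Require:** $\varepsilon\le1/10$, $\gamma\in(0,1]$, and a forecaster that is restarted after every $T_0$ updates.
>
> For $t=1,\dots,T$:
>
> 1. Let $F_t$ be the average of $\lceil\varepsilon^{-4}\ln(2Kt^2)\rceil$ queries at $x_t$, and let $y_t^\star=\arg\max_aF_t(a)$.
> 2. Call the round *confident* if $F_t(y_t^\star)>1-\varepsilon$. The default prediction is $y_t^\star$ in a confident round, and a draw from $F_t$ otherwise.
> 3. Toss a coin with heads probability $\gamma$, and draw $a$ uniformly from $[K]$.
> 4. If the round is confident and $y_t^\star$ has a self-loop, predict $y_t^\star$. If this is a mistake, the coin is heads, and $a=1$, update with $(x_t,\mathbf e_{y_t^\star})$.
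> 5. Otherwise, on tails make the default prediction. On heads predict an in-neighbour of $a$, and if this reveals $y_t=a$:
>    - in a round that is not confident, update with $(x_t,\mathbf 1-\mathbf e_{y_t})$;
>    - in a confident round with $y_t\ne y_t^\star$, update with $(x_t,\mathbf e_{y_t^\star})$.

Confident and correct rounds never reach the forecaster. This turns the additive error in (2) into a multiplicative one.

**Lemma 1.** *Suppose the forecaster is $(\varepsilon^2,T_0)$-accurate, and let $S^\star=(L_T(U)+2+2KT_0/\gamma)/(1-3\varepsilon)$. Then $\mathbb E[\mathcal M_T]\le S^\star+\gamma T$. If every node has a self-loop, then $\mathbb E[\mathcal M_T]\le(1+\gamma/\varepsilon)S^\star$.*

*Proof.* Call a round *active* unless it is confident and $y_t^\star=y_t$. Let $p_t$ be the error probability of the default prediction given $F_t$, and let $S=\mathbb E\sum_tp_t$. Then $p_t=0$ in inactive rounds and $p_t\ge\varepsilon$ in active ones.

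An active round causes an update with probability exactly $\gamma/K$. The cost vector $c_t$ it would use satisfies $c_t(y_t)=0$ and $\langle c_t,F_t\rangle\ge(1-\varepsilon)p_t$. By Hoeffding's inequality, $\|F_t-\bar F(x_t)\|_\infty\le\varepsilon^2$ except with probability $t^{-2}$. In that case $\langle c_t,\bar F(x_t)\rangle\ge(1-2\varepsilon)p_t$.

Apply (2) to each run of the forecaster, padding the last run with zero costs. If there are $n$ updates, there are at most $n/T_0+1$ runs, and $\mathbb E[n]\le\gamma S/(K\varepsilon)$. Hence

$$\frac\gamma K\big((1-2\varepsilon)S-2\big)\le\frac\gamma K\big(L_T(U)+\varepsilon S\big)+2T_0,$$

which gives $S\le S^\star$. Probing adds at most $\gamma T$ expected mistakes. If every node has a self-loop, only active rounds probe, and they add at most $\gamma S/\varepsilon$. ∎

## 3 Bounds Without a Surrogate

Write $\Gamma_\varepsilon=K\ln(3dB)/\varepsilon$.

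**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $\varepsilon\in(0,1]$, with $\Delta=\exp(d^{0.99}\Gamma_\varepsilon^C)$. For every feedback graph, every sequence, and every comparator $U$, a suitably tuned Stretchtron satisfies*

$$\mathbb E[\mathcal M_T]\le(1+\varepsilon)L_T(U)+\Delta+\sqrt{\Delta T}.$$

*If every node has a self-loop, as with bandit or full information feedback, then*

$$\mathbb E[\mathcal M_T]\le(1+\varepsilon)L_T(U)+\Delta .$$

*The expected time per round is at most $\Delta\ln(2T)$.*

The work lies in the following result, proved in Section 4.

**Theorem 2.** *For every $\beta\in(0,1]$ there is a $(\beta,T_0)$-accurate forecaster for which $T_0$ and the expected time per operation are at most $\exp(d^{0.99}\Gamma_\beta^C)$.*

*Proof of Theorem 1.* Apply Lemma 1 with $\varepsilon'=\varepsilon/10$ and the forecaster of Theorem 2 for $\beta=\varepsilon'^2$. Take $\gamma=\varepsilon'^2$ if every node has a self-loop, and $\gamma=\min\{1,\sqrt{KT_0/T}\}$ otherwise. ∎

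Since $B$ enters $\Gamma_\varepsilon$ only through its logarithm, very small margins are allowed. For discrete data the benchmark is the ordinary number of errors.

**Corollary 1.** *There is $c_0>0$ such that the following holds for large $d$. Let the features lie in $\{0,1\}^d$, and let $K,1/\varepsilon\le d^{c_0}$. Let $L_T^\star$ be the least number of errors of a linear classifier with integer weights of magnitude at most $2^{d^{c_0}}$, counting ties as errors. Then Theorem 1 holds with $L_T^\star$ and $\Delta=\exp(d^{0.995})$.*

*Proof.* Divide the features by $\sqrt d$ and multiply the weights by $\sqrt d$. Scores are integers, so $\ell$ is the zero-one loss. We may take $B=\sqrt K\,d\,2^{d^{c_0}}$. ∎

The factor $1+\varepsilon$ cannot be dropped from a bound independent of $T$, because random labels force regret of order $\sqrt T$. For graphs that lack a self-loop, van der Hoeven et al. (2021) show that a $\sqrt T$ term can be unavoidable when the dimension is unrestricted.

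## 4 The Forecaster

Set

$$q=d^{1/100},\qquad k=\lceil d/q\rceil,\qquad\alpha=\beta/(CK^2).$$

We may assume that $d$ exceeds a large constant and that $q\ge\Gamma_\beta^{10}$. Otherwise $d\le d^{0.99}\Gamma_\beta^C$, and exponential weights over a $1/4$-net of comparators already proves Theorem 2.

Let $\mathcal P$ be a family of $k$-dimensional subspaces. A point $z\in\mathbb S_d$ is *thin for $\mathcal P$* if $\|P_Vz\|^2\le k/4$ for some $V\in\mathcal P$. For comparison, a uniformly random point has $\|P_Vz\|^2\approx k$. The next lemma is the dichotomy from the introduction. It is proved in Appendix B.

**Lemma 2.** *Let $\chi=C\sqrt q/\alpha^2$. Given a finite sequence $Z$ in $\mathbb S_d$, a randomized procedure first computes a family $\mathcal P$ of at most $\alpha^{-1}\exp(Cdq^{-5}\ln d)$ subspaces of dimension $k$. Then, for any given $\sigma\in(0,1/2]$, it computes a list of at most $\exp(k\alpha^{-C}\ln(d/\sigma))$ vectors with the following property. Suppose a unit vector $w$ satisfies*

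$$\#\{z\in Z:|\langle w,z\rangle|\le\sigma\}\ge\#\{z\in Z:z\text{ is thin for }\mathcal P\}+2\alpha|Z|.\tag{3}$$

*Then, conditionally on the first stage, with probability at least $1/2$ the list contains a $v$ with $\|v-w\|\le\chi\sigma/2$. The expected time is polynomial in $|Z|$ and the bound on the list size.*

The second tool is a hash that recognizes thin points without knowing $\mathcal P$. It is proved in Appendix A.

**Lemma 3.** *Let $\ln d\le\lambda\le k$, let $s=C_1d\sqrt{\lambda/k}$ for a large constant $C_1$, and let $J=\lceil e^{8s}\rceil$. Draw $g_1,\dots,g_J$ independently from $N(0,I_d)$. For $z\in\mathbb S_d$, let $\pi(z)$ be uniform on*

$$\{i:\sqrt s\le\langle g_i,z\rangle/\sqrt d\le\sqrt s+1\}.$$

*Say that $i$ accepts $V$ if $\|P_Vg_i\|^2\le k+3sk/(8d)$. With probability at least $1-e^{-s}$, the following hold for all $z\in\mathbb S_d$ and all $V$ of dimension $k$:*

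- *the set defining $\pi(z)$ is nonempty;*
- *if $\|P_Vz\|^2\le k/4$, then $i\sim\pi(z)$ rejects $V$ with probability at most $14e^{-\lambda}$;*
- *if $\|P_Vz\|^2\ge k/2$, then $i\sim\pi(z)$ accepts $V$ with probability at most $14e^{-\lambda}$.*

If the set is empty, we let $\pi(z)$ be the point mass at $1$. We use the parameters

$$\lambda=Cdq^{-5}\ln d,\qquad H=\lceil q\ln(5B)/\alpha\rceil,\qquad b=\lceil C\ln(5B)/\alpha^2\rceil,\qquad P=\lceil b/\alpha\rceil .$$

Then $s\le Cdq^{-2}\sqrt{\ln d}\le\alpha k$. We also use capacities $N_j=\lceil e^{10s}\rceil N_{j+1}$ for $j=1,\dots,H$, where $N_{H+1}$ is fixed below, and we set $T_0=N_1$.

**The tree.** The forecaster draws the hash once and maintains a tree of *blocks* with levels $1,\dots,H$. A block has:

- an invertible matrix $L$, fixed during its life, with $L=I$ at the root;
- a predictor, described below;
- for each $i\in[J]$, a matrix $M_i$ in $\mathcal K=\{M:0\preceq M\preceq I,\ \operatorname{tr}M\le k\}$, initially zero;
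- unless it is at level $H$, a child for each $i$, with matrix $(I+M_i)^{1/2}L$.

Given $x$, draw $\tilde x$ uniformly from the ball of radius $1/(4B)$ around $x$ and walk down from the root. A block with matrix $L$ passes $z=\sqrt d\,L\tilde x/\|L\tilde x\|$ to its predictor, draws $i\sim\pi(z)$, and continues to child $i$. The *score* of this step is

$$\operatorname{sc}(M_i,z)=\tfrac23\operatorname{tr}M_i-z^\top M_iz .$$

A query returns the average of the $H$ predictors' outputs.

An update performs a fresh walk and gives $(z,c)$ to each predictor on it. Each time a level-$j$ block has sent another $N_{j+1}$ updates to index $i$, it takes one step of projected online gradient ascent on $M_i$, using their total score (Zinkevich, 2003). It then replaces child $i$ by an empty subtree. A level-$j$ block thus receives at most $N_j$ updates.

**The predictor.** A level-$j$ predictor splits its updates into $P$ batches of size $N_j/P$. After each batch it runs Lemma 2, with $\sigma=\rho/\chi$ for every $\rho\in\{1,\frac12,\dots,2^{-b}\}$. It adds the resulting vectors to a list that initially contains only $0$.

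Let $D=\lceil C\chi\sqrt d/\alpha\rceil$. The *basic features* are the constant $1$ and, for each listed $v$ and each $\rho$:

- the indicator $\mathbb 1[\langle v,z\rangle>\rho\sqrt d]$;
- the indicator $\mathbb 1[|\langle v,z\rangle|\le\rho\sqrt d]$ times each monomial of degree at most $D$ in $\langle v,z\rangle/(\rho\sqrt d)$ and the coordinates of $z/\sqrt d$.

By Jackson's theorem there is a polynomial $p:[-1,1]\to[0,1]$ of degree at most $D$ with $|p(u)-\mathbb 1[u>0]|\le\alpha$ whenever $|u|\ge1/(2\chi\sqrt d)$. Suppose $\|w-v\|\le\rho$. Then

$$f(z)=\mathbb 1[\langle v,z\rangle>\rho\sqrt d]+\mathbb 1[|\langle v,z\rangle|\le\rho\sqrt d]\;p\Big(\frac{\langle w,z\rangle}{2\rho\sqrt d}\Big)\tag{4}$$

takes values in $[0,1]$. It is within $\alpha$ of $\mathbb 1[\langle w,z\rangle>0]$ whenever $|\langle w,z\rangle|\ge\rho/\chi$. It is also a linear combination of basic features whose coefficients have absolute sum at most $(Cd)^D$.

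Let $\phi(z)$ collect all products of $K$ basic features. The predictor keeps a matrix $W$ and outputs the Euclidean projection of $W\phi(z)$ on the simplex. In each batch it learns $W$ afresh by online gradient descent on the convex loss

$$\langle c,W\phi(z)\rangle+\sqrt K\operatorname{dist}(W\phi(z),\text{simplex}).$$

This loss bounds the cost of the output from above, with equality if $W\phi(z)$ lies in the simplex (cf. Cutkosky and Orabona, 2018). Against all $W$ whose entries have absolute sum at most $(Cd)^{KD}$, the regret in a batch of size $n$ is at most $\Xi\sqrt n$, for some $\Xi\le\exp(d^{0.99}\Gamma_\beta^C)$.

We set $N_{H+1}=P\lceil\Xi/\alpha\rceil^2$, so this regret is at most $\alpha n$. Since $Hs\le d^{0.99}\Gamma_\beta^C$, the bounds on $T_0$ and on the running time follow.

*Proof of Theorem 2.* It remains to prove (2). Assume the event of Lemma 3, whose failure costs at most $\alpha T_0$ in expectation.

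We count only blocks that receive an update. A level-$j$ block uses at most $N_j/N_{j+1}+J$ children during its life. So there are at most $2T_0/N_j$ blocks at level $j$.

For each block, let $\mathcal P$ be the union of the families computed for its batches. Our choice of $\lambda$ ensures $14|\mathcal P|e^{-\lambda}\le1/d$. Let $\mathrm{Thin}$ count the pairs of a block and one of its points that is thin for its family. Let $\mathrm{Score}$ be the total score of all updates.

*Step 1: thin points produce score.* Fix a level-$j$ block. In hindsight, set $M_i^\star=P_V$ for some $V\in\mathcal P$ accepted by $i$, and $M_i^\star=0$ if there is none.

Fix $z$, and suppose that none of the errors in Lemma 3 occurs for $i$ and $V\in\mathcal P$. Then $\operatorname{sc}(M_i^\star,z)\ge0$, and this score is at least $k/6$ if $z$ is thin. Scores are always at least $-d$. Therefore

$$\mathbb E_{i\sim\pi(z)}\operatorname{sc}(M_i^\star,z)\ge\tfrac k6\mathbb 1[z\text{ is thin}]-2\qquad\text{for all }z .$$

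The matrices $M_i^\star$ depend on the realized indices $i_t$, so we compare realized and mean scores uniformly over $\mathcal K^J$. The score is $\langle M,X\rangle$ with $X=\frac23I-zz^\top$. Summed over the block, the two differ by at most

$$\sqrt d\,\sum_i\Big\|\sum_t\big(\mathbb 1[i_t=i]-\pi_i(z_t)\big)X_t\Big\|_F .$$

The inner sums are martingales, so this has expectation at most $Cd^{3/2}\sqrt{JN_j}\le N_j$. The $J$ gradient ascent learners have total regret at most $Cd^{3/2}\sqrt{JN_jN_{j+1}}\le N_j$. Summing over blocks gives

$$\mathbb E[\mathrm{Score}]\ge\tfrac k6\,\mathbb E[\mathrm{Thin}]-CHT_0 .\tag{5}$$

*Step 2: volume limits the score.* Consider one update, and let $L$ be the product of the $H$ matrices $(I+M_i)^{1/2}$ on its walk. For $M\in\mathcal K$ we have $\ln\det(I+M)\ge\frac23\operatorname{tr}M$ and $d\ln(1+z^\top Mz/d)\le z^\top Mz$. So the walk's score is at most $2\ln Y_L$, where

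$$Y_L=|\det L|\,\big(\|\tilde x\|/\|L\tilde x\|\big)^d .$$

For a fixed $L$ and a uniformly random direction, $Y_L$ has mean one. This is the polar formula for the volume of an ellipsoid. The density of $\tilde x$ is at most $(5B)^d$ times the uniform density on the centred ball of radius $1+1/(4B)$. Given the state, at most $J^H$ matrices $L$ are possible. Hence $\mathbb E[Y_L]\le J^H(5B)^d$.

By Jensen's inequality the expected score of the walk is at most $2H\ln J+2d\ln(5B)\le C\alpha kH$. With (5), this gives

$$\mathbb E[\mathrm{Thin}]\le C\alpha HT_0 .\tag{6}$$

*Step 3: margins survive.* By (5), the sum of $z^\top M_iz$ over all steps has expectation at most $kHT_0$. Call an update *overstretched* if the sum along its own walk exceeds $kH/\alpha$. In expectation there are at most $\alpha T_0$ such updates. For any other update, $\|L\tilde x\|\le2\exp(kH/(2d\alpha))$ in every block on its walk.

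In a block with matrix $L$, let $w_{aa'}$ be the unit vector along $L^{-\top}(U^a-U^{a'})$. Pairs with equal rows play no role below and are assigned any unit vector. Note that $L^{-\top}$ is a contraction.

If $\ell(U,x,y)=0$, then $\langle U^y-U^a,\tilde x\rangle\ge1/2$ for all $a\ne y$. If the update is also not overstretched, then

$$\langle w_{ya},z\rangle\ge\frac{1}{4B\|L\tilde x\|}\ge2^{-b}.\tag{7}$$

*Step 4: the predictors.* Fix a level-$j$ block and a pair $a<a'$, and write $w=w_{aa'}$. At the start of a batch, let $\rho\in\{1,\dots,2^{-b}\}$ be the smallest value such that some listed vector is within $\rho$ of $w$. Let $f_{aa'}$ be the corresponding function (4), and set $f_{a'a}=1-f_{aa'}$.

Call a completed batch *bad* if $\rho>2^{-b}$ and (3) holds with $\sigma=\rho/\chi$. By Lemma 2, each bad batch at least halves $\rho$ with conditional probability at least $1/2$. So the expected number of bad batches is at most $2b\le2\alpha P$.

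Now consider the updates with $\ell(U,x,y)=0$ and $y\in\{a,a'\}$. On these, $f_{aa'}$ is within $\alpha$ of $\mathbb 1[y=a]$, with three kinds of exceptions:

- Points in bad batches or in the last, incomplete batch. Their expected number is at most $3\alpha N_j$.
- Points with $|\langle w,z\rangle|\le\rho/\chi$ in the other batches with $\rho>2^{-b}$. Since (3) fails there, they number at most $2\alpha N_j$ plus the number of thin points in the block.
- Overstretched points in batches with $\rho=2^{-b}$. By (7), such batches have no other exceptions.

The numbers $\prod_{a'\ne a}f_{aa'}$, for $a\in[K]$, sum to at most one. Indeed, they are the probabilities of the disjoint events that $a$ wins all its games in a random tournament. Adding the deficit to class $1$ gives a probability vector $F^\star(z)=W^\star\phi(z)$, and the regret bound applies to $W^\star$.

Since $c(y)=0$, we have $\langle c,F^\star\rangle\le\min\{1,\sum_{a\ne y}(1-f_{ya})\}$. We use the first bound when $\ell(U,x,y)=1$ and the second otherwise. Sum over pairs and blocks, apply (6), and divide by $H$. The expected cost of the forecaster is then at most $\mathbb E\sum_i\ell(U,x_i,y_i)+CK^2\alpha T_0$. This is (2), because $c_i$ is chosen before the walk is drawn. ∎

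## 5 Future work

Theorem 1 is a statement about complexity, and the algorithm is not practical. We did not optimize the exponent $0.99$. We know of no matching lower bound for fixed $K$ and $\varepsilon$.

Since $\ln B$ appears in the exponent, our result does not cover classifiers on the cube that need weights as large as $2^{d}$. Removing this dependence is open, as is a subexponential bound for an arbitrary polynomial number of classes.

## References

- J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
- S. Ben-David, D. Loker, N. Srebro, K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. ICML, 2012.
- A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, C. Zhang. Bandit multiclass linear classification: efficient algorithms for the separable case. ICML, 2019.
- A. Birnbaum, S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. NIPS, 2012.
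- A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. SIAM J. Comput., 1994.
- A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC, 2016.
- A. Daniely, T. Helbertal. The price of bandit information in multiclass online classification. COLT, 2013.
- I. Diakonikolas, D. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.
- J. Dunagan, S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. Math. Program., 2008.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.
- H. Esfandiari, M. Hajiaghayi. Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369, 2026.
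- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. JCSS, 2002.
- D. Helmbold, N. Littlestone, P. Long. Apple tasting. Inf. Comput., 2000.
- D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. NeurIPS, 2020.
- D. van der Hoeven, F. Fusco, N. Cesa-Bianchi. Beyond bandit feedback in online multiclass classification. arXiv:2106.03596, 2021.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- S. Kakade, S. Shalev-Shwartz, A. Tewari. Efficient bandit algorithms for online multiclass prediction. ICML, 2008.
- A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.
- N. Littlestone. Learning quickly when irrelevant attributes abound. Mach. Learn., 1988.
- S. Lu. Learning intersections of two halfspaces. arXiv:2612.19653, 2026.
- S. Patel, S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.
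- R. Raz. Exponential separation of quantum and classical communication complexity. STOC, 1999.
- S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. SIAM J. Comput., 2011.
- S. Vempala, Y. Xiao. Structure from local optima: learning subspace juntas via higher order PCA. arXiv:1108.3329, 2011.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Details of Section 4 (The Hash)

*Proof of Lemma 3.* Let $\omega=z/\sqrt d$. A standard Gaussian vector lies in the slab defining $\pi(z)$ with probability $p_0\ge e^{-s}$. Conditionally on this event, it can be written as $g=g'+\theta\omega$, where $g'$ is standard Gaussian and $|\theta-\sqrt s|\le1+|\langle g',\omega\rangle|$. By Gaussian and chi-square tail bounds, with probability at least $1-6e^{-\lambda}$,

$$\big|\|P_Vg'\|^2-k\big|\le4\sqrt{k\lambda},\qquad|\langle g',P_V\omega\rangle|\le\sqrt{2\lambda}\,\|P_V\omega\|,\qquad|\langle g',\omega\rangle|\le\sqrt{2\lambda}.$$

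Put $a=s\|P_V\omega\|^2$. We have $s\ge C_1\lambda$ and $sk/d=C_1\sqrt{k\lambda}$. For large $C_1$, expanding the square gives

$$\big|\|P_Vg\|^2-k-a\big|\le\frac a{10}+C\sqrt{k\lambda}\le\frac a{10}+\frac{sk}{20d}.$$

So $g$ accepts $V$ if $a\le sk/(4d)$, and rejects it if $a\ge sk/(2d)$.

Each event involved is a Boolean combination of at most three polynomial inequalities in $g$ of degree at most two. These events form a class of VC dimension $O(d^2)$. The expected uniform deviation of their frequencies among $g_1,\dots,g_J$ is therefore at most $Cd/\sqrt J$. By Markov's inequality, the deviation is at most $e^{-2s}$ with probability at least $1-e^{-s}$. In that case each error probability is at most $(6e^{-\lambda}p_0+e^{-2s})/(p_0-e^{-2s})\le14e^{-\lambda}$. ∎

## B Details of Section 4 (The Dichotomy)

Throughout, $d/2\le n\le d+1$, and

$$\kappa=q^5,\qquad\Theta=\sqrt q,\qquad\tau=\Theta/\sqrt n .$$

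Let $\mu$ be the uniform distribution on a finite sequence in $\mathbb S_n$.

- We call $\mu$ *flat* if $\mathbb E\,e^{\tau\langle x,x'\rangle}\le6e^{\Theta^2/2}$ for independent $x,x'\sim\mu$.
- A matrix $0\prec A\preceq nI$ is *profitable* if $p=\mu\{x^\top Ax\le n\}$ is positive and $\ln\det A\ge\kappa\ln(e/p)$.

We show that a distribution that is not flat has a profitable matrix, and that a flat one reveals every hyperplane near which it concentrates.

We use the following standard facts about a standard Gaussian vector $g$ (see Janson, 1997). Here $h_l$ and $h_\iota$ are the orthonormal Hermite polynomials in one and in $n$ variables.

- **(G1)** For an event $E$, each of $\Pr(g\in E)$ and $\Pr(g+a\in E)$ is at least $e^{-\|a\|^2}$ times the square of the other. This follows from Cauchy–Schwarz.
- **(G2)** For smooth vector-valued $f$, $\mathbb E\|f(g)-\mathbb Ef(g)\|^2\le\mathbb E\|\nabla f(g)\|_F^2$.
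- **(G3)** For a polynomial $f$ of degree at most $l$, $\mathbb E\|\nabla f\|^2\le l\,\mathbb Ef^2$ and $\mathbb Ef^4\le9^l(\mathbb Ef^2)^2$.
- **(G4)** For a unit vector $\omega$, $\sum_{|\iota|=l}h_\iota(x)\,\mathbb Eh_\iota(\theta\omega+g)=\theta^lh_l(\langle\omega,x\rangle)/\sqrt{l!}$.
- **(G5)** For $x,x'\in\mathbb S_n$ and $0<\varrho<1$, Mehler's formula reads

$$\sum_\iota\varrho^{|\iota|}h_\iota(x)h_\iota(x')=(1-\varrho^2)^{-n/2}\exp\frac{\varrho\langle x,x'\rangle-\varrho^2n}{1-\varrho^2}.$$

**Lemma 4.** *If $\mu$ is not flat, a profitable matrix can be found in expected time $e^{q^{83}}$ times a polynomial in $d$ and the number of points.*

*Proof.* For $y\in\mathbb R^n$, let $\Lambda(y)=\ln\mathbb E_\mu e^{\langle y,x\rangle}$. Let $\mu_y$ have density $e^{\langle y,x\rangle-\Lambda(y)}$ with respect to $\mu$. Write $m(y)$ and $\Sigma(y)$ for its mean and second moment matrix. Set $\zeta(y)=m(y)-y$, so that $\nabla\zeta=\Sigma-mm^\top-I$.

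*Direction tests.* To test a unit vector $v$, check whether any of the matrices

$$A=\Big(1+\frac{j-1}n\Big)(I-vv^\top)+\frac1nvv^\top,\qquad j\in[n],$$

is profitable. If $\langle v,x\rangle^2\ge j$, then $x^\top Ax\le n$. Also $\ln\det A\ge(j-1)/2-\ln n$. So if none is profitable, then $\mu\{\langle v,x\rangle^2\ge j\}\le e^{2-j/(2\kappa)}$ for all $j$, and hence

$$\mathbb E_\mu\exp\big(\langle v,x\rangle^2/(4\kappa)\big)\le C.\tag{8}$$

Nonzero vectors are normalized before testing. Zero vectors need no test.

*Field tests.* To test a field $y$, test the directions $y$ and $\zeta(y)$. Also check the matrix $A_y=(1-1/n)(\Sigma(y)+I/n)^{-1}$. We claim that if nothing is profitable, then

$$\|\nabla\zeta(y)\|_F\le C\kappa^2(1+\|y\|^2).\tag{9}$$

By (8), $\Lambda(\theta y)\le\kappa\theta^2\|y\|^2+C$ for all real $\theta$. By convexity, $\Lambda(y)\ge-\Lambda(-y)$. Since $\mathbb E_{\mu_y}x^\top A_yx\le n-1$, Markov's inequality gives $\mu_y\{x^\top A_yx\le n\}\ge1/n$. By Cauchy–Schwarz,

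$$\mu\{x^\top A_yx\le n\}\ge n^{-2}e^{2\Lambda(y)-\Lambda(2y)}\ge n^{-2}e^{-6\kappa\|y\|^2-C}.$$

As $A_y$ is not profitable, $\ln\det A_y\le C\kappa^2(1+\|y\|^2)$. The eigenvalues $a_i$ of $\Sigma(y)+I/n$ sum to $n+1$, so $\sum_i(a_i-1-\ln a_i)\le3+\ln\det A_y$. Now (9) follows from $a-1-\ln a\ge\frac14\min\{(a-1)^2,|a-1|\}$ and $\|m\|^2\le\|\Sigma\|_{\rm op}$.

*The search.* Let $G=\lceil\Theta^2\rceil$ and $\theta_j=j\Theta/G$ for $j=0,\dots,G$. First test the directions $m(\theta_jx'/\sqrt n)$ for all $j$ and all data points $x'$. Then test independent fields $\sqrt\nu g$, with $\nu=q^{-81}$, until one yields a profitable matrix.

Suppose that the first tests find nothing, and that a random field succeeds with probability below $e^{-q^{83}}$. It suffices to show that $\mu$ is then flat.

*Noise barely changes $\zeta$.* Let $\|a\|\le2\Theta$. By (G1), the field $a+\sqrt\nu g$ yields a profitable matrix with probability at most $\exp(2q^{82}-q^{83}/2)$. Its squared norm is at most $Cq^{19}$ except with probability $e^{-n}$. Also $\|\nabla\zeta\|_F\le2n$ everywhere. So (9) gives

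$$\mathbb E\|\nabla\zeta(a+\sqrt\nu g)\|_F^2\le Cq^{58}.$$

Thus $\bar\zeta(a)=\mathbb E\,\zeta(a+\sqrt\nu g)$ is $Cq^{29}$-Lipschitz on this ball. By (G2), $\mathbb E\|\zeta(a+\sqrt\nu g)-\bar\zeta(a)\|^2\le Cq^{-23}$.

Now let $\|y\|\le\Theta$ and draw $x\sim\mu_y$. All points have the same norm, so by Bayes' rule the law of $x$ given $\nu x+\sqrt\nu g$ is $\mu_{y+\nu x+\sqrt\nu g}$. Averaging posterior means gives $\mathbb E_x\bar\zeta(y+\nu x)=\zeta(y)-\nu m(y)$. Since $\nu\sqrt n\le Cq^{-31}$, we obtain

$$\mathbb E\|\zeta(y+\sqrt\nu g)-\zeta(y)\|^2\le Cq^{-4}.\tag{10}$$

*Exceptional points are rare.* Call a data point $x'=\sqrt n\,\omega$ *exceptional* if $\langle\zeta(y),\omega\rangle>1/\Theta$ for some $y=\theta_j\omega$. Apply (8) in the direction $m(y)$, together with the Donsker–Varadhan inequality:

$$\|m(y)\|^2\le4\kappa\big(\mathrm{KL}(\mu_y\|\mu)+C\big),\qquad\mathrm{KL}(\mu_y\|\mu)\le\langle y,m(y)-m(0)\rangle .$$

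The same inequality at $y=0$ gives $\|m(0)\|\le C\sqrt\kappa$. It follows that $\|m(y)\|\le C\kappa\Theta$.

By (10), with probability at least $1/2$ the vector $\zeta(y+\sqrt\nu g)$ has norm at most $C\kappa\Theta$ and inner product at least $1/(2\Theta)$ with $\omega$. Its direction $v$ then satisfies $\langle v,x'\rangle^2\ge q^{88}/C$. By (G1), the direction $v$ of $\zeta(\sqrt\nu g)$ has this property with probability at least $\frac14e^{-q^{82}}$.

This last direction does not depend on $x'$, and it satisfies (8) except with probability $e^{-q^{83}}$. Averaging over $x'$, the mass $p$ of exceptional points obeys

$$\tfrac14\,p\,e^{-q^{82}}\le e^{-q^{83}}+Ce^{-q^{83}/C}.$$

In particular $p\le e^{-\Theta\sqrt n}$.

If $x'$ is not exceptional, convexity gives

$$\Lambda(\Theta\omega)\le\frac\Theta G\sum_{j=1}^G\Big(\theta_j+\frac1\Theta\Big)\le\frac{\Theta^2}2+\frac32.$$

For every $x'$ we have $\Lambda(\Theta\omega)\le\Theta\sqrt n$. Hence $\mathbb E\,e^{\tau\langle x,x'\rangle}\le e^{\Theta^2/2+3/2}+1\le6e^{\Theta^2/2}$. ∎

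**Lemma 5.** *Suppose we are given a flat $\mu$, a real number $\psi(x)$ for each entry of its sequence, and $\sigma\in(0,1]$. A randomized procedure outputs a vector $v$ with the following property. For every $w$ with $\|w\|\le d$ and $\mu\{|\psi(x)+\langle w,x\rangle|\le\sigma\}\ge\alpha$, we have $\|v-w\|\le C\sigma/\alpha^2$ with probability at least $\exp(-k\alpha^{-C}\ln(d/\sigma))$. The time is polynomial in the number of points, $\ln(d/\sigma)$, and $d^{\alpha^{-C}}$.*

*Proof.* Let $r$ be the least odd integer above $10^8\alpha^{-4}$, and let $\delta=r^{-1/2}$. We maintain $v$ and a radius $\rho$, starting from $v=0$ and $\rho=d$, and stop once $\rho<\sigma/\delta$. We aim to preserve $\|w-v\|\le\rho$.

Consider a step with $\rho/2\le\|w-v\|\le\rho$ and $\sigma\le\delta\rho$. Put $\omega=(w-v)/\|w-v\|$, $u=\langle\omega,x\rangle$, and $G=\sqrt{6/\alpha}$. Cover $[-(G+1)\rho,(G+1)\rho]$ by $M=O(\alpha^{-5/2})$ disjoint intervals of length $\delta\rho$. A *bucket* is the set on which the known function $\psi+\langle v,\cdot\rangle$ lies in one of these intervals.

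*A large Hermite moment.* We claim that

$$(\mathbb E_{\mu'}h_l(u))^2\ge1/(2r)\tag{11}$$

for some $1\le l\le2r$, where $\mu'$ is either $\mu$ or $\mu$ conditioned on a bucket of mass at least $\alpha/(4M)$.

If $\mathbb E_\mu u^2>3$, take $\mu'=\mu$ and $l=2$. Otherwise the set $E=\{|\psi+\langle w,x\rangle|\le\sigma,\ |u|\le G\}$ has mass at least $\alpha/2$ and is covered by the buckets. Some bucket $Y$ then satisfies $\mu(E\cap Y)\ge\frac\alpha4(\mu(Y)+1/M)$. Let $\mu'=\mu(\cdot\mid Y)$. On $E\cap Y$, the variable $u$ is within $6\delta$ of a number $u_0$ with $|u_0|\le G$.

Let $f(u)=T_r(y)/(ry)$, where $y=(u-u_0)/(12\sqrt r)$ and $T_r$ is the Chebyshev polynomial. Then $f$ is a polynomial, and

- $|f|\ge1/2$ for $|y|\le1/r$;
- $|f|\le\min\{1,1/(r|y|)\}$ for $|y|\le1$;
- $|f|\le(2|y|)^r$ for $|y|\ge1$.

The first bound gives $\mathbb E_{\mu'}f^2\ge\alpha/16$. For a standard Gaussian argument, the other two give $\mathbb Ef^4\le13/\sqrt r+2^{-4r}\le14/\sqrt r$. Expanding $f^2$ in Hermite polynomials and applying Cauchy–Schwarz,

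$$\sum_{l=0}^{2r}(\mathbb E_{\mu'}h_l(u))^2\ge\frac{\alpha^2\sqrt r}{256\cdot14}\ge2 .$$

The term $l=0$ equals one, so (11) follows.

*Small Hermite tensors.* Choose $\varrho\in(0,1)$ with $\varrho/(1-\varrho^2)=\tau$, so that $\varrho\ge\tau-\tau^3\ge\tau/2$. The right side of (G5) is at most $e^{\tau\langle x,x'\rangle-n\tau\varrho/2}\le2e^{\tau\langle x,x'\rangle-\Theta^2/2}$. Average this over $\mu'\times\mu'$ and use flatness. With $N=24(4M/\alpha)^2/\tau$, we get

$$\sum_{|\iota|=l}(\mathbb E_{\mu'}h_\iota)^2\le N^l .\tag{12}$$

*A correlated gradient.* Define

$$\Phi=\sum_{|\iota|=l}(\mathbb E_{\mu'}h_\iota)\,h_\iota,\qquad\varphi(\theta)=\mathbb E\,\Phi(\theta\omega+g)^2,\qquad R=e^2(2r)^2N .$$

By (12), $\varphi(0)\le N^l$. By (G4) and (11), $\varphi(\sqrt R)\ge R^l/(2r\,l!)\ge e^{2l}N^l$. So $\varphi'(\theta)\ge2l\varphi(\theta)/\sqrt R$ for some $\theta\in(0,\sqrt R)$.

Evaluate $\Phi$ and $X=\langle\omega,\nabla\Phi\rangle$ at $\theta\omega+g$. Since $\varphi'=2\mathbb E[\Phi X]$, Cauchy–Schwarz and (G3) give

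$$\mathbb EX^2\ge l^2\varphi(\theta)/R\ge\mathbb E\|\nabla\Phi\|^2/R .$$

The event $X^2>\|\nabla\Phi\|^2/(2R)$ therefore carries at least half of $\mathbb EX^2$. By (G3) it has probability at least $9^{-l}/4$. By (G1), the same event at an unshifted Gaussian $g$ has probability at least $e^{-CR}$.

*The step.* Let $\xi=1/(2R)$ and $\rho'=\rho/\sqrt{1+\xi}$. With probability $1/2$, leave $v$ unchanged. Otherwise guess $\mu'$, $l$, and a sign uniformly, draw $g$, and add $\pm\sqrt\xi\,\rho'\,\nabla\Phi(g)/\|\nabla\Phi(g)\|$ to $v$ if this is defined. In either case replace $\rho$ by $\rho'$.

If $\|w-v\|\le\rho'$, the first option preserves the invariant. If not, then with probability at least $e^{-CR}$ the added direction has inner product at least $\sqrt\xi$ with $\omega$. The new squared distance is then at most $\rho^2-\xi\rho'^2=\rho'^2$.

There are $O(R\ln(d/\sigma))$ steps, and $R^2\le k\alpha^{-C}$. Multiplying the success probabilities completes the proof. ∎

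*Proof of Lemma 2.* We remove pieces from $Z$ until at most $\alpha|Z|$ points remain.

*Finding a piece.* We maintain a subsequence $Y$, a subspace $S$, and a symmetric operator $Q$ on $S$ with $d^{-2}I\preceq Q\preceq d^2I$. Every $z\in Y$ satisfies

$$\|Q^{1/2}P_Sz\|\le1\qquad\text{and}\qquad\|P_{S^\perp}z\|^2\le\dim(S^\perp)/d^2 .$$

Initially $Y$ consists of all remaining points, $S=\mathbb R^d$, and $Q=I/d$.

Let $V$ be spanned by $S^\perp$ and the eigenvectors of $Q$ with eigenvalue above $8/k$. Every $z\in Y$ has $\|P_Vz\|^2\le k/8+1\le k/4$. If $\dim V\ge k$, add a $k$-dimensional subspace of $V$ to $\mathcal P$ and remove $Y$. All its points are thin.

Otherwise set $n=\dim S+1$ and lift each $z\in Y$ to

$$\hat z=\sqrt n\,\Big(Q^{1/2}P_Sz,\ \sqrt{1-\|Q^{1/2}P_Sz\|^2}\Big)\in\mathbb S_n .$$

If the lifted points are flat, remove $Y$ as a *flat piece*. If not, Lemma 4 gives a profitable $A$, and we keep only the fraction $p$ of $Y$ with $\hat z^\top A\hat z\le n$.

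Let $A'$ be the Schur complement of the last diagonal entry of $A$. It satisfies $A'\preceq nI$ and $\det A'\ge\det A/n$. Its quadratic form is that of $A$ minimized over the last coordinate. Replace $Q$ by

$$(1-1/d)\,Q^{1/2}A'Q^{1/2}+d^{-2}I .$$

This preserves $\|Q^{1/2}P_Sz\|\le1$ on the kept points, and the new eigenvalues lie in $[d^{-2},d^4]$. Finally, delete from $S$ the eigenvectors with eigenvalue above $d^2$. Each has squared inner product at most $d^{-2}$ with every kept point, so all invariants are restored. We then repeat with the new $Y$, $S$, and $Q$.

*Counting pieces.* The potential $\ln\det Q+4\dim(S^\perp)\ln d$ starts at $-d\ln d$ and never exceeds $4d\ln d$. Each step raises it by at least $\ln\det A-\ln n-2\ge\frac\kappa2\ln(e/p)$. So the process ends, and the piece contains at least a fraction $\exp(-10d\ln d/\kappa)$ of the remaining points. There are thus at most $\alpha^{-1}\exp(10d\ln d/\kappa)$ pieces, which bounds $|\mathcal P|$.

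*The list.* If (3) holds, then in some flat piece at least a fraction $\alpha$ of the points have $|\langle w,z\rangle|\le\sigma$. On that piece,

$$\langle w,z\rangle=\langle P_Vw,z\rangle+\langle\tilde w,\hat z\rangle,\qquad\tilde w=\big(Q^{-1/2}P_{V^\perp}w/\sqrt n,\ 0\big),\qquad\|\tilde w\|\le d .$$

Draw $v_0$ uniformly from the ball of radius $2$ in $V$. Since $\dim V<k$, it is within $\sigma/\sqrt d$ of $P_Vw$ with probability at least $(\sigma/(2\sqrt d))^k$. Run Lemma 5 on the lifted points with $\psi=\langle v_0,z\rangle$ and tolerance $2\sigma$. Let $v_1$ be its output without the last coordinate, and list the vector

$$v=v_0+\sqrt n\,P_{V^\perp}Q^{1/2}v_1 .$$

The eigenvalues of $Q$ on $V^\perp$ are at most $8/k$. So when both random steps succeed,

$$\|v-w\|\le\sigma+C\sqrt{8n/k}\;\sigma/\alpha^2\le\chi\sigma/2 .$$

Repeating this $\exp(k\alpha^{-C}\ln(d/\sigma))$ times for each flat piece gives success probability at least $1/2$, within the stated list size and time. ∎
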